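\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\hD}{\hat D_n}
\newcommand{\dKL}{\delta_{\mathrm{KL}}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Exponential Consistency in Universal Outlying Sequence Detection for Continuous Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
One of $M$ sequences of $n$ real observations is drawn from an unknown continuous distribution $\mu$, the others are drawn from a known continuous distribution $\pi$, and the exceptional sequence is to be identified. Bu, Zou, Liang and Veeravalli proposed a test based on a Kullback--Leibler (KL) divergence estimator, and bounded its error exponent from below when $d\mu/d\pi$ is bounded away from zero and infinity. A short proof of their theorem is given, using two elementary bounds on exponential moments of the estimator. The proof yields a stronger statement: with no condition on $d\mu/d\pi$, the exponent equals twice the Bhattacharyya distance, which is optimal even when $\mu$ is known. The same two bounds give their convergence rate for the estimator wherever that rate is valid. It was stated for all deviations $\epsilon>0$ but fails for large $\epsilon$, and the exact rate is determined for every $\epsilon$.
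\end{abstract}

\section{Introduction}

We consider $M$ independent sequences, each made of $n$ independent and identically distributed (i.i.d.) real observations. All but one follow a known distribution $\pi$. The remaining one, the outlier, follows an unknown distribution $\mu\ne\pi$ and has to be found. Searching for a vacant wireless channel and screening large data sets for anomalies are two applications \cite{tajer}.

For finite alphabets, Li, Nitinawarat and Veeravalli \cite{li} showed that choosing the sequence whose empirical distribution is farthest from $\pi$ in KL divergence attains the optimal error exponent $2B(\pi,\mu)$, where $B$ is the Bhattacharyya distance. Recent work with $\pi$ unknown treats a growing number of discrete sequences \cite{geiger} and low-complexity tests for continuous ones \cite{zhu}.

For continuous observations and known $\pi$, Bu, Zou, Liang and Veeravalli \cite{bu} built a test $\dKL$ from the partition-based divergence estimator $\hD$ of \cite{wang}. Their main result \cite[Theorem 3]{bu} is that, if $0<K_1\le d\mu/d\pi\le K_2$, the error exponent satisfies
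\begin{equation}\label{eq:butest}
\alpha(\dKL,\pi,\mu)\ge\frac1{32}\Big(\frac{K_1}{K_1+K_2}\Big)^2D^2(\mu\|\pi).
\end{equation}
They deduce it from \cite[Theorem 2]{bu}, which states that for samples $Y$ from $p$, with $0<K_1\le dp/dq\le K_2$, and for all $\epsilon>0$,
\begin{equation}\label{eq:buest}
\lim_{n\to\infty}-\frac1n\log\mP\big\{|\hD(Y\|q)-D(p\|q)|>\epsilon\big\}\ge\frac1{32}\frac{K_1^2}{K_2^2}\,\epsilon^2 .
\end{equation}
Their argument, the only earlier one known to us, compares the empirical quantile partition with the true one. It uses the Vapnik--Chervonenkis type inequality of Lugosi and Nobel \cite{lugosi}, a growth function estimate, and a separate discretization error. A multivariate two-sample estimator is analyzed along similar lines in \cite{luo}.

In this paper, we replace all of this by two observations. First, for a typical sequence, the density of the cell probabilities cancels $e^{(1-1/\ell)n\hD}$ up to a subexponential factor, where $\ell$ is the number of points per cell (Lemma~\ref{lem:null}). Second, by Jensen's inequality, $n\hD$ is bounded below by a sum of i.i.d.\ terms, whatever the partition turns out to be (Lemma~\ref{lem:alt}). One application of Markov's inequality then shows that $\dKL$ achieves $2B(\pi,\mu)$, which implies \eqref{eq:butest}. The whole proof consists of these two lemmas and Appendix~\ref{app:test}.

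The lemmas also cover \eqref{eq:buest}, but that statement needs a correction. We prove it for all $\epsilon\le30(K_2/K_1)^2$, which includes every value used in \cite{bu} to derive \eqref{eq:butest}, and show that it is false for $\epsilon>32(K_2/K_1)^2$. Our bound is the exact exponent, so it implies \eqref{eq:buest} in every case in which \eqref{eq:buest} is true.

The ingredients are classical. Lemma~\ref{lem:null} combines the joint density of order statistics \cite{david} with the multinomial bound from the method of types \cite{cover}. Closely related are the large deviation results for spacings statistics of Zhou and Jammalamadaka \cite{zhou}, and the moment bound for a fixed partition of Agrawal \cite{agrawal}. Lemma~\ref{lem:alt} is a form of the Donsker--Varadhan inequality; variational bounds of this kind were used for divergence estimation in \cite{nguyen}. Tusn\'ady \cite{tusnady} showed that KL statistics on finite partitions can be exponentially optimal for goodness of fit. Our last step is a moment version of the finite-alphabet argument in \cite{li}. The contribution here is to combine these ideas so that the random partition never has to be controlled.

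Section~\ref{sec:model} sets up the model, and Section~\ref{sec:test} states the results on the estimator and the test. Section~\ref{sec:sharp} shows that the estimator bound is exact, and Section~\ref{sec:disc} discusses consequences. Proofs are in the appendix. Appendices~\ref{app:opt} and~\ref{app:sharp} are converses, and none of the lower bounds on exponents depends on them.

\section{Problem Model}\label{sec:model}

Logarithms are natural. A distribution on $\mathbb R$ is called \emph{continuous} if it has no atoms. We use the same letter for a distribution and its density with respect to a common dominating measure, such as Lebesgue measure in the setting of \cite{bu}. Integrals with no measure shown are taken against the dominating measure. We write $D(p\|q)=\int\log(dp/dq)\,dp$.

Fix $M\ge2$ and continuous distributions $\mu\ne\pi$. The data are independent sequences $Y^{(1)},\dots,Y^{(M)}$ of length $n$. Under $\mP_i$, whose density is denoted by $p_i$, the entries of $Y^{(i)}$ are i.i.d.\ from $\mu$ and all other entries are i.i.d.\ from $\pi$. A test $\delta$ maps the data to $\{1,\dots,M\}$. Its maximal error probability and error exponent are
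\[
P_e(\delta)=\max_{1\le i\le M}\mP_i\{\delta\ne i\},\qquad
\alpha(\delta,\pi,\mu)=\lim_{n\to\infty}-\frac1n\log P_e(\delta).
\]
A test that does not depend on $\mu$ is \emph{universally exponentially consistent} if its exponent is positive for every $\mu\neq\pi$.

\section{KL divergence based test}\label{sec:test}

We begin with the benchmark for known $\mu$, then treat the estimator, and finally the test.

\subsection{Optimal exponent with $\pi$ and $\mu$ known}

Let $B(\pi,\mu)=-\log\int\sqrt{\mu\pi}\in(0,\infty]$. The maximum likelihood test has exponent $2B(\pi,\mu)$ \cite{li,bu}. We use only the converse half of this known fact, and only to show that the limit defining $\alpha(\dKL,\pi,\mu)$ exists and is optimal.

\begin{theorem}\label{thm:opt}
Every sequence of tests, even one that depends on $\mu$, satisfies
\[
\limsup_{n\to\infty}-\frac1n\log P_e(\delta)\le2B(\pi,\mu).
\]
\end{theorem}
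\begin{proof} Given in Appendix~\ref{app:opt}. \end{proof}

\subsection{KL divergence estimator}

Let $p$ and $q$ be continuous, and let $Y=(Y_1,\dots,Y_n)$ be i.i.d.\ from $p$. Choose an integer $\ell=\ell_n$ and put $T=\lfloor n/\ell\rfloor$. As in \cite{bu}, we assume throughout that
\[
\ell\to\infty\quad\text{and}\quad T\to\infty\qquad\text{as }n\to\infty .
\]
The order statistics $Y_{(\ell)},Y_{(2\ell)},\dots,Y_{((T-1)\ell)}$ cut $\mathbb R$ into intervals $I_1,\dots,I_T$, each cut point belonging to the interval on its left. Almost surely, each of the first $T-1$ cells holds $\ell$ samples, and the last holds $m=n-(T-1)\ell$ samples, where $\ell\le m<2\ell$. With $w_t=\ell/n$ for $t<T$ and $w_T=m/n$, the estimator is
\[
\hD=\hD(Y\|q)=\sum_{t=1}^Tw_t\log\frac{w_t}{q(I_t)}\in[0,\infty].
\]

Its exponential moments are governed by
\[
\Lambda(s)=(1-s)\log\int p^{\beta}q^{1-\beta},\qquad s<1,\quad\beta=\frac1{1-s},
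\]
which is $s$ times the R\'enyi divergence of order $\beta$. In the rest of this subsection we assume the boundedness condition
\begin{equation}\label{eq:bdd}
0<K_1\le f\le K_2,\qquad f=\frac{dp}{dq}.
\end{equation}
Write $D=D(p\|q)$ and $J(x)=\sup_{s<1}\{sx-\Lambda(s)\}$, and set
\[
R(\epsilon)=\begin{cases}\min\{J(D+\epsilon),J(D-\epsilon)\},&\epsilon<D,\\ J(D+\epsilon),&\epsilon\ge D.\end{cases}
\]

\begin{theorem}\label{thm:est}
Assume \eqref{eq:bdd}, and let $\kappa=K_2/K_1$ and $v=(\log\kappa)^2/8$. For every $\epsilon>0$,
\[
\liminf_{n\to\infty}-\frac1n\log\mP\big\{|\hD-D|>\epsilon\big\}\ge R(\epsilon)\ge\big(\sqrt{\epsilon+v}-\sqrt v\big)^2 .
\]
The last expression is at least $\epsilon^2/(32\kappa^2)$ whenever $\epsilon\le32\kappa^2-4\kappa\log\kappa$, and in particular whenever $\epsilon\le30\kappa^2$.
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:est}. \end{proof}

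\subsection{Test and performance}

The test of \cite{bu} is
\[
\dKL=\argmax_{1\le j\le M}\hD(Y^{(j)}\|\pi),
\]
with ties broken arbitrarily. The next theorem contains \eqref{eq:butest}.

\begin{theorem}\label{thm:test}
For all continuous $\mu\ne\pi$,
\[
\alpha(\dKL,\pi,\mu)=2B(\pi,\mu),
\]
so $\dKL$ is universally exponentially consistent. If $0<K_1\le d\mu/d\pi\le K_2$, then
\[
\alpha(\dKL,\pi,\mu)\ge\frac{D^2(\mu\|\pi)}{4K_2}\ge\frac1{32}\Big(\frac{K_1}{K_1+K_2}\Big)^2D^2(\mu\|\pi).
\]
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:test}. \end{proof}

\section{Exact exponent of the estimator}\label{sec:sharp}

A simple example shows that \eqref{eq:buest} cannot hold for all $\epsilon$. Let $p=q$ be uniform on $[0,1]$, so that $D=0$ and $K_1=K_2=1$, and fix $a>\epsilon$. With probability $e^{-an}$, all samples fall in $[0,e^{-a}]$. The first $T-1$ cells then have total mass at most $e^{-a}$, and the log-sum inequality gives
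\[
\hD\ge(1-w_T)\log\frac{1-w_T}{e^{-a}}+w_T\log w_T .
\]
The right side tends to $a$, since $w_T<2/T$. Letting $a\downarrow\epsilon$ shows that the exponent is at most $\epsilon$. This is less than $\epsilon^2/32$ when $\epsilon>32$.

\begin{remark}
The step that fails in \cite[Appendix B]{bu} is the replacement of a random factor, which is at most $T\min_tq(I_t)$, by a deterministic limit inside an exponential bound. On the event above, this factor is at most $e^{-a}T/(T-1)$.
\end{remark}

The following theorem settles \eqref{eq:buest} for every $p$, $q$ and $\epsilon$.

\begin{theorem}\label{thm:sharp}
Under \eqref{eq:bdd}, for every $\epsilon>0$,
\[
\lim_{n\to\infty}-\frac1n\log\mP\big\{|\hD-D|>\epsilon\big\}=R(\epsilon)\le\epsilon .
\]
Hence \eqref{eq:buest} holds if and only if $R(\epsilon)\ge\epsilon^2/(32\kappa^2)$, and it fails for every $\epsilon>32\kappa^2$.
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:sharp}. \end{proof}

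\section{Discussion}\label{sec:disc}

The two growth conditions have separate roles. The condition $\ell\to\infty$ keeps $\hD$ from being too large on typical sequences (Lemma~\ref{lem:null}). The condition $T\to\infty$ keeps it from being too small on the outlier (Lemma~\ref{lem:alt}). Neither lemma needs \eqref{eq:bdd}. Theorem~\ref{thm:test} therefore covers the Gaussian pairs simulated in \cite{bu}, whose density ratios violate that condition.

In \cite{bu}, $\dKL$ is also compared with a test based on maximum mean discrepancy. By Theorems~\ref{thm:opt} and~\ref{thm:test}, neither that test nor any other has a larger error exponent than $\dKL$, for any continuous pair $\mu\ne\pi$. This is an asymptotic statement and does not rank the tests at a given sample size.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

We may assume $\rho=\int\sqrt{\mu\pi}>0$. Let $\tilde\mE$ denote expectation when the entries of $Y^{(1)}$ and $Y^{(2)}$ are i.i.d.\ with density $\sqrt{\mu\pi}/\rho$ and the other entries follow $\pi$. Write
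\[
S=\log\frac{p_1}{p_2}=\sum_{k=1}^nZ_k,\qquad Z_k=\log\frac{\mu(Y^{(1)}_k)\,\pi(Y^{(2)}_k)}{\pi(Y^{(1)}_k)\,\mu(Y^{(2)}_k)}.
\]
Under $\tilde\mE$ the $Z_k$ are i.i.d.\ and symmetric, and $\tilde\mE e^{Z_k/2}\le\rho^{-2}$. They therefore have mean zero and a finite variance $\sigma^2$. By Jensen's inequality and $\tilde\mE|S|\le\sigma\sqrt n$,
\[
2P_e(\delta)\ge\mP_1\{\delta\ne1\}+\mP_2\{\delta=1\}\ge\int\min(p_1,p_2)=\rho^{2n}\,\tilde\mE e^{-|S|/2}\ge\rho^{2n}e^{-\sigma\sqrt n/2}.
\]
Since $B(\pi,\mu)=-\log\rho$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

We first prove the two lemmas, which hold for arbitrary continuous $p$ and $q$. The subscript on $\mE$ indicates the distribution of the samples, and $\hD$ always means $\hD(Y\|q)$. We take $n$ large enough that $\ell,T\ge2$, and put
\[
\lambda=1-1/\ell\to1 .
\]

\begin{lemma}\label{lem:null}
$\displaystyle\mE_q\,e^{\lambda n\hD}\le\frac{n^{T+1}}{(T-1)!}\le e^{o(n)}$.
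\end{lemma}

\begin{proof}
Let $r=T-1$. The distribution function of $q$ maps the samples to i.i.d.\ uniform variables. By the formula for the joint density of order statistics, $(q(I_1),\dots,q(I_r))$ has density
\[
\varphi(u)=\frac{n!}{((\ell-1)!)^r\,m!}\;u_T^m\prod_{t=1}^ru_t^{\ell-1},\qquad u_T=1-u_1-\dots-u_r,
\]
on the simplex $\{u_1,\dots,u_T>0\}$, whose volume is $1/r!$. The number $\frac{n!}{(\ell!)^rm!}\,w_T^m\prod_{t\le r}w_t^\ell$ is a multinomial probability, so it is at most $1$. Dividing $\varphi$ by it, and using $\ell/w_t=n$ for $t\le r$, gives
\[
\varphi(u)\le n^r\Big(\frac{u_T}{w_T}\Big)^m\prod_{t=1}^r\Big(\frac{u_t}{w_t}\Big)^{\ell-1}.
\]
On the other hand, when $q(I_t)=u_t$ for all $t$,
\[
e^{\lambda n\hD}=\Big(\frac{w_T}{u_T}\Big)^{m-m/\ell}\prod_{t=1}^r\Big(\frac{w_t}{u_t}\Big)^{\ell-1}.
\]
The product of these two expressions is $n^r(u_T/w_T)^{m/\ell}\le n^{r+2}$. Integrating over the simplex gives the first inequality. The second holds because $n^r/r!\le(en/r)^r$ and $r/n\le1/\ell\to0$.
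\end{proof}

\begin{lemma}\label{lem:alt}
For every $s<0$, $\displaystyle\ \limsup_{n\to\infty}\frac1n\log\mE_p\,e^{sn\hD}\le\Lambda(s)$.
\end{lemma}

\begin{proof}
Let $g$ be a step function on $\mathbb R$ with finitely many steps and total variation $V$, and let $g_t=\min_{I_t}g$. If $\hD<\infty$, Jensen's inequality gives
\[
\log\int e^g\,dq\ge\log\sum_tw_t\frac{q(I_t)e^{g_t}}{w_t}\ge\sum_tw_tg_t-\hD .
\]
Each cell holds fewer than $2\ell$ samples, and the oscillations of $g$ on the cells sum to at most $V$. Thus $n\sum_tw_tg_t\ge\sum_kg(Y_k)-2\ell V$, and so
\[
n\hD\ge\sum_{k=1}^ng(Y_k)-n\log\int e^g\,dq-2\ell V .
\]
This is also true if $\hD=\infty$. Multiply by $s$, exponentiate and take expectations. Since $\ell/n\le1/T\to0$,
\begin{equation}\label{eq:dual}
\limsup_{n\to\infty}\frac1n\log\mE_p\,e^{sn\hD}\le\log\int e^{sg}\,dp-s\log\int e^g\,dq .
\end{equation}

Every bounded Borel function is a $(p+q)$-almost everywhere limit of uniformly bounded step functions, so \eqref{eq:dual} holds for all bounded Borel $g$. Take $g$ to be $\beta\log(p/q)$ truncated to $[-N,N]$, and let $N\to\infty$. As $1+s\beta=\beta$, both $e^{sg}p$ and $e^gq$ tend to $p^\beta q^{1-\beta}$, and both are dominated by $p+q+p^\beta q^{1-\beta}$. The right side of \eqref{eq:dual} therefore tends to $\Lambda(s)$.
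\end{proof}

Now assume \eqref{eq:bdd}. The conclusion of Lemma~\ref{lem:alt} then extends to $0<s<1$. Indeed, for large $n$ we have $\lambda>s$, and H\"older's inequality with exponents $\lambda/s$ and $\gamma=\lambda/(\lambda-s)$ gives
\[
\mE_p\,e^{sn\hD}=\mE_q\Big[e^{sn\hD}\prod_{k=1}^nf(Y_k)\Big]\le\big(\mE_q\,e^{\lambda n\hD}\big)^{s/\lambda}\Big(\int f^\gamma dq\Big)^{n/\gamma}\le e^{n\Lambda(s)+o(n)},
\]
by Lemma~\ref{lem:null} and $\gamma\to\beta$.

Hoeffding's lemma \cite{hoeffding} states that a random variable $X$ confined to an interval of length $b$ satisfies $\log\mE e^{\theta X}\le\theta\,\mE X+\theta^2b^2/8$ for all real $\theta$. Take $X=\log f(Y_1)$, $b=\log\kappa$ and $\theta=s/(1-s)$, so that $\Lambda(s)=(1-s)\log\mE_pe^{\theta X}$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:sandwich}
sD\le\Lambda(s)\le sD+\frac{vs^2}{1-s},\qquad s<1 .
\end{equation}

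By the left inequality, the supremum defining $J(D+\epsilon)$ may be restricted to $s\ge0$, and the one defining $J(D-\epsilon)$ to $s\le0$. Markov's inequality applied to $e^{sn\hD}$ thus shows that the events $\{\hD>D+\epsilon\}$ and $\{\hD<D-\epsilon\}$ have exponents at least $J(D+\epsilon)$ and $J(D-\epsilon)$, respectively. The second event is empty if $\epsilon\ge D$. This proves the bound $R(\epsilon)$.

By the right inequality in \eqref{eq:sandwich}, used at $\pm s$,
\[
J(D\pm\epsilon)\ge\sup_{0<s<1}\Big\{s\epsilon-\frac{vs^2}{1-s}\Big\}=\big(\sqrt{\epsilon+v}-\sqrt v\big)^2=\frac{\epsilon^2}{(\sqrt{\epsilon+v}+\sqrt v)^2},
\]
where the supremum is reached as $1-s\to\sqrt{v/(\epsilon+v)}$. Finally, if $\epsilon\le32\kappa^2-4\kappa\log\kappa$, then $\epsilon+v\le(\sqrt{32}\,\kappa-\sqrt v)^2$, so the last denominator is at most $32\kappa^2$. This range contains $(0,30\kappa^2]$ because $\log\kappa\le\kappa/2$. \qed

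\section{Proof of Theorem \ref{thm:test}}\label{app:test}

Let $\hD^\mu$ and $\hD^\pi$ be the values of $\hD(\cdot\|\pi)$ on independent sequences drawn from $\mu$ and $\pi$. An error requires some typical sequence to score at least as high as the outlier. By the union bound, Markov's inequality and independence,
\[
\frac{P_e(\dKL)}{M-1}\le\mP\{\hD^\pi\ge\hD^\mu\}\le\mE e^{\lambda n\hD^\pi}\;\mE e^{-\lambda n\hD^\mu}\le e^{o(n)}\big(\mE e^{-n\hD^\mu}\big)^\lambda .
\]
The last step uses Lemma~\ref{lem:null} and the concavity of $x\mapsto x^\lambda$. Apply Lemma~\ref{lem:alt} with $(p,q)=(\mu,\pi)$ and $s=-1$, for which $\Lambda(-1)=-2B(\pi,\mu)$. Since $\lambda\to1$,
\[
\liminf_{n\to\infty}-\frac1n\log P_e(\dKL)\ge2B(\pi,\mu).
\]
By Theorem~\ref{thm:opt}, the limit exists and equals $2B(\pi,\mu)$.

Now let $f=d\mu/d\pi\in[K_1,K_2]$. The inequality $\log x\le x-1$ gives
\[
2B(\pi,\mu)\ge2-2\int\sqrt f\,d\pi=\int(\sqrt f-1)^2d\pi .
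\]
The same inequality, followed by the Cauchy--Schwarz inequality and $\int f^2d\pi\le K_2$, gives
\[
D(\mu\|\pi)=2\int f\log\sqrt f\,d\pi\le2\int f(\sqrt f-1)\,d\pi\le2\sqrt{K_2\cdot2B(\pi,\mu)} .
\]
Hence $2B(\pi,\mu)\ge D^2(\mu\|\pi)/(4K_2)$. Finally, $\int f\,d\pi=1$ forces $K_1\le1\le K_2$, so $(K_1/(K_1+K_2))^2\le1/K_2$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The left inequality in \eqref{eq:sandwich} gives $R(\epsilon)\le J(D+\epsilon)\le\epsilon$. Let $G_n=\{|\hD-D|>\epsilon\}$. In view of Theorem~\ref{thm:est}, it remains to show that $\limsup-\frac1n\log p^n(G_n)\le R(\epsilon)$, where $p^n$ is the product measure. Since $\Lambda\ge\log K_1$, the convex function $J$ is finite, and hence continuous, on $(0,\infty)$. It therefore suffices to prove the bound $J(x)$ for each $x>0$ with $|x-D|>\epsilon$.

We use the standard change of measure. Suppose that $\nu$ has a bounded density with respect to $p$ and that $\nu^n(G_n)\to1$. For $\eta>0$, intersect $G_n$ with the event
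\[
\sum_{k=1}^n\log\frac{d\nu}{dp}(Y_k)\le n\big(D(\nu\|p)+\eta\big),
\]
whose $\nu^n$-probability tends to $1$ by the law of large numbers. This gives $p^n(G_n)\ge(1-o(1))e^{-n(D(\nu\|p)+\eta)}$. So we only need to find such a $\nu$ with $D(\nu\|p)\le J(x)$.

For $\beta\ge0$, let $d\nu_\beta=f^\beta dq/\int f^\beta dq$ and $x_\beta=D(\nu_\beta\|q)$. Then $x_\beta$ is continuous in $\beta$, with $x_0=0$ and $x_1=D$.

\emph{Case 1: $x=x_\beta$ for some $\beta>0$.} Theorem~\ref{thm:est}, applied to the pair $(\nu_\beta,q)$, shows that $\hD\to x$ in probability under $\nu_\beta$. Hence $\nu_\beta^n(G_n)\to1$. With $s=1-1/\beta$,
\[
D(\nu_\beta\|p)=(\beta-1)\int\log f\,d\nu_\beta-\log\int f^\beta dq=sx-\Lambda(s)\le J(x).
\]

\emph{Case 2: there is no such $\beta$.} By continuity, $x_\beta<x$ for all $\beta$, and in particular $x>D+\epsilon$. Let $K$ be the essential supremum of $f$, and let $A_\eta=\{f>K-\eta\}$. Then $a_\beta=\nu_\beta(A_\eta)\to1$ as $\beta\to\infty$, and the log-sum inequality gives
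\[
x>x_\beta\ge a_\beta\log\frac{a_\beta}{q(A_\eta)}+(1-a_\beta)\log(1-a_\beta).
\]
Letting $\beta\to\infty$ and then $\eta\downarrow0$ yields $q\{f=K\}\ge e^{-x}$. Since $q$ has no atoms, there is a set $A\subset\{f=K\}$ with $q(A)=e^{-x}$. Let $\nu=q(\cdot\mid A)$.

Lemma~\ref{lem:alt} for the pair $(\nu,q)$ and $s=-1$ gives $\mE_\nu e^{-n\hD}\le e^{-nx+o(n)}$. By Markov's inequality, $\nu^n\{\hD\le D+\epsilon\}\to0$, so $\nu^n(G_n)\to1$. Finally, $\Lambda\le\log K$ for the pair $(p,q)$, so $D(\nu\|p)=x-\log K\le J(x)$. \qed

\end{document}
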